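# The price of a median: minimax rates for robust time-varying coefficient models with independently missing measurements

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Time-varying coefficient models are often fitted with a robust loss, and the variables in a longitudinal study are often not recorded together. Least squares needs only pairs of variables. We determine what robust estimation needs when, at each visit of $N$ subjects, the response and each of $p$ covariates are recorded independently with a known probability $\rho$. The covariates are bounded and well conditioned, and the coefficient vector is smooth in time with bounded Euclidean norm.

Suppose first that the errors have conditional median zero, a density bounded below near zero, and a distribution function with $\nu$ bounded derivatives. For fixed $p$, the effective sample size is then $N\rho^{p+1}$, so discarding every incomplete visit is rate optimal. For fixed $\rho<1$, the minimax error is of order $(\log N)^{-\nu/2}$ once the number $s$ of relevant covariates reaches $2+\log N/\log(1/\rho)$, provided $s\log p$ is polynomially smaller than $N$.

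Conditional symmetry removes this obstruction. For symmetric errors of bounded scale and tail index $a\le2$, a polynomial-time estimator has effective sample size $N\rho^{3-a/2}$ in any dimension. The exponent is optimal for fixed $p\ge2$ and $N\ge\rho^{-3-a}$.

**KEYWORDS** Least absolute deviation; minimax rate; missing covariates; non-synchronous data; robustness

## 1. Introduction

In a longitudinal study, subject $i$ is seen at times $t_{i1},\ldots,t_{iM}\in[0,1]$. Let $Y_{im}$ be the response at the $m$th visit, and let $X_{im}\in\mathbb R^{p+1}$ consist of an intercept and $p$ covariates. The time-varying coefficient model [1] is

$$Y_{im}=X_{im}^\top\beta^*(t_{im})+\epsilon_{im},\qquad i=1,\ldots,N;\ m=1,\ldots,M. \tag{1}$$

Fang et al. [2] fit (1) with many covariates and long-tailed errors. They combine the least absolute deviation (LAD) loss with network penalties, and identify $\beta^*$ through a zero conditional median. Incomplete observation enters their work twice. To compute the network from non-synchronous data, they point to methods such as the pairwise covariance estimator of [3]. Before fitting their stock data, they remove missing measurements. This raises a question. Can a robust fit also be assembled from a few variables at a time, or is deletion unavoidable?

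We study the simplest non-synchronous design, familiar from models of non-trading [4]. At each visit, the response and each covariate are recorded with a known probability $\rho$, independently of one another and of everything else. For least squares, inverse probability weighting of pairs preserves the usual high-dimensional rates [5]. For quantile regression, there are weighting and imputation methods [6–8]. These rely on complete cases or on an estimated conditional law of the missing covariates, and they do not determine what is possible when many covariates can each be missing.

The closest lower bounds are in [9,10]. Bullins et al. [9] showed that a learner restricted to some of the attributes of each example cannot, in general, minimize the absolute loss to arbitrary accuracy. Their result concerns distribution-free prediction under a budget of attributes. Ray Choudhury et al. [10] obtained upper and lower bounds for logistic regression with missing covariates. Neither work gives minimax rates for a correctly specified median regression or for errors without moments.

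In this article, we obtain such rates for bounded, well-conditioned covariates and $r$-times differentiable coefficients of bounded Euclidean norm. There are three findings.

First, for median-zero errors with a regular density and fixed $p$, the effective sample size is $N\rho^{p+1}$, uniformly in $\rho$. Incomplete visits do not improve the rate.

Second, for the same errors and $\rho_0\le\rho\le1-1/\log N$, logarithmically many relevant covariates (for fixed $\rho$) already rule out every polynomial rate. Under a sparsity bound, the exact rate is $\{(1-\rho)/\log N\}^{\nu/2}$, where $\nu$ is the smoothness of the error distribution function. A logarithmic lower bound persists even if the covariates never change over time.

Third, for conditionally symmetric errors of bounded scale, the effective sample size is at least $N\rho^3$ in any dimension, with no moment assumption. Tail index $a\le2$ improves this to $N\rho^{3-a/2}$, which is sharp for fixed $p\ge2$ and $N\ge\rho^{-3-a}$. Thus a zero median and symmetry, which give the same rate with complete data, can lead to exponentially different sample requirements.

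Several of our tools have earlier sources. Correcting trigonometric and band-limited scores comes from the measurement error literature [11,12]. Weighting a product factor by factor is used in population recovery [13]. One lower bound hides a parity, in the spirit of [9,10], and another adapts the oscillating perturbations of deconvolution theory [14,15]. The algorithm combines hard thresholding with robust gradient estimates, as in [16].

Section 2 presents the estimators, the theorems and the algorithm. Section 3 gives examples, and Section 4 concludes. All proofs are in the Appendix.

## 2. Methods

### 2.1. Corrected scores

Consider one visit $(t,X,Y)$, with $X=(X_0,\ldots,X_p)^\top$ and $X_0=1$. The time is always recorded. For $k\ge1$, let $\omega_k=1/\rho$ if $X_k$ is recorded and $\omega_k=0$ otherwise. Define $\omega_Y$ in the same way, and put $\omega_0=1$. We write $|\cdot|$ for the Euclidean norm and $\|\beta\|^2=\int_0^1|\beta(t)|^2dt$.

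For a trial value $b$ of $\beta^*(t)$, the complete-case LAD score is

$$S_j^{\rm cc}(b)=\omega_Y\Big(\prod_k\omega_k\Big)X_j\operatorname{sign}(Y-b^\top X),\qquad j=0,\ldots,p. \tag{2}$$

To use incomplete visits, we exploit the fact that $e^{-\mathrm iub^\top X}$ factorizes over the covariates. Define

$$Z_j(u,b)=\omega_jX_je^{-\mathrm iub_jX_j}\prod_{k\ne j}\big\{1+\omega_k(e^{-\mathrm iub_kX_k}-1)\big\}. \tag{3}$$

This involves recorded values only. It is unbiased for $X_je^{-\mathrm iub^\top X}$, and its variance is controlled by $u^2|b|^2$ and $\rho$, whatever the dimension.

*Median-zero errors.* Fix an even function $\kappa$ whose Fourier transform $\hat\kappa$ is infinitely differentiable, supported in $[-1,1]$, and equal to one near zero. The function

$$\Psi(x)=\int\operatorname{sign}(x-v)\kappa(v)\,dv=\frac2\pi\int_0^1\hat\kappa(u)\frac{\sin ux}{u}\,du$$

is a bounded smoothed sign. For $U\ge1$, draw $u$ uniformly from $(0,U)$ and set

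$$S_j^{\rm med}(b)=\omega_Y\Big[\omega_jX_j\Psi(UY)+\frac{2U\hat\kappa(u/U)}{\pi u}\operatorname{Im}\big\{e^{\mathrm iuY}(Z_j(u,b)-\omega_jX_j)\big\}\Big]. \tag{4}$$

This is unbiased for $X_j\Psi\{U(Y-b^\top X)\}$.

*Symmetric errors.* Here one fixed frequency $u$ suffices. The score

$$S_j^{\rm sym}(b)=u^{-1}\operatorname{Im}\big[\{1+\omega_Y(e^{\mathrm iuY}-1)\}Z_j(u,b)\big] \tag{5}$$

is unbiased for $X_j\sin\{u(Y-b^\top X)\}/u$. For small samples we also use the pairwise score

$$S_j^{\rm pair}(b)=\omega_jX_j\Big\{\omega_Y\frac{\sin uY}{u}-b_jX_j-\sum_{k\ne j}\omega_kb_kX_k\Big\}. \tag{6}$$

Section 2.3 turns each score into an estimator of $\beta^*(\cdot)$.

### 2.2. Minimax properties

Fix integers $r,\nu\ge1$ and a constant $A$ that exceeds a threshold depending only on $\nu$. The following conditions are imposed at every visit. Dependence between the visits of a subject is unrestricted.

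**(C1)** The subjects are independent and identically distributed, and $M$ is fixed. Each visit time has a density between $1/A$ and $A$.

**(C2)** At most $s\le p+1$ components of $\beta^*$ are nonzero. The function $\beta^*$ is $r$ times continuously differentiable, and its derivatives of orders $0,\ldots,r$ have Euclidean norm at most $A$.

**(C3)** We have $\max_k|X_k|\le1$. For every $v$, $E\{(v^\top X)^2\mid t\}\ge|v|^2/A$ and $E\{(v^\top X)^4\mid t\}\le A|v|^4$.

We compare two conditions on the error, both conditional on $(t,X)$.

**(C4)** The error has median zero and a density of at least $1/A$ on $[-1,1]$. The first $\nu$ derivatives of its distribution function are bounded by $A$.

**(C5)** The error is symmetric, and $\Pr(|\epsilon|>A\mid t,X)\le1/4$. For a given $a\in[0,2]$ and all $y\ge1$, $E\{\min(\epsilon^2,y^2)\mid t,X\}\le Ay^{2-a}$.

For $\nu\ge2$, (C4) implies the error condition of [2], so our lower bounds under (C4) also apply under theirs. The last requirement of (C5) is empty for $a=0$, covers Cauchy tails for $a=1$, and means bounded variance for $a=2$.

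Let $\mathcal M_\nu$ be the class of models satisfying (C1)–(C4). Let $\mathcal S_a$ be the class satisfying (C1)–(C3) and (C5). For a class $\mathcal E$, define

$$\mathcal R(\mathcal E)=\inf_{\hat\beta}\sup_{\mathcal E}\big(E\|\hat\beta-\beta^*\|^2\big)^{1/2},$$

where the infimum is over all, possibly randomized, estimators based on the recorded data. Unless stated otherwise, constants $c,C>0$ depend only on $A,M,r,\nu$.

**Theorem 2.1:** *Fix $p\ge1$ and let $s=p+1$. For all $N\ge1$ and $0<\rho\le1$,*

$$\mathcal R(\mathcal M_\nu)\asymp\min\big\{1,\ (N\rho^{p+1})^{-r/(2r+1)}\big\},$$

*with constants that also depend on $p$. The complete-case score (2) attains this rate.*

The next theorem describes what happens when the relevant covariates are so numerous that complete cases run out.

**Theorem 2.2:** *Fix $\rho_0,\gamma\in(0,1)$. Let $N$ be sufficiently large and $\rho_0\le\rho\le1-1/\log N$. The constants below may also depend on $\rho_0$ and $\gamma$, but not on $p$ or $s$.*

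*(a) If $s\ge2+\log N/\log(1/\rho)$ and $s\log(2p)\le N^{1-\gamma}$, then*

$$\mathcal R(\mathcal M_\nu)\asymp\Big(\frac{1-\rho}{\log N}\Big)^{\nu/2},$$

*and the score (4) attains this rate.*

*(b) Let $\mathcal M_\nu^0$ be the subclass in which the covariates of a subject are the same at all visits. If $s\ge2+8(1-\rho)^{-M}\log N$, then*

$$\mathcal R(\mathcal M_\nu^0)\ge c\Big\{\frac{(1-\rho)^M}{\log N}\Big\}^{\nu/2}.$$

In the regime of part (a), error $\delta$ requires $N\ge\exp\{c(1-\rho)\delta^{-2/\nu}\}$ subjects. In part (b), carrying a recorded value to the other visits involves no error at all. Interpolation across visits therefore cannot restore a polynomial rate.

**Theorem 2.3:** *Let $a\in[0,2]$, $N\ge1$ and $0<\rho\le1$.*

*(a) For all $p\ge1$ and $1\le s\le p+1$, the estimator based on (5) satisfies*

$$\sup_{\mathcal S_a}\big(E\|\hat\beta-\beta^*\|^2\big)^{1/2}\le C\Big\{\frac{s\log(2p)}{N\rho^{3-a/2}}\Big\}^{r/(2r+1)}.$$

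*(b) For fixed $p\ge2$ and $s=p+1$, with constants that also depend on $p$,*

$$\mathcal R(\mathcal S_a)\asymp\min\Big\{1,\ (N\rho^2)^{-\frac{ar}{ar+a+2r}},\ (N\rho^{3-a/2})^{-\frac r{2r+1}}\Big\}. \tag{7}$$

The last term of (7) is the smallest when $N\ge\rho^{-3-a}$. Its exponent can be read as the number of variables that must be seen together. This number is two under bounded variance and rises to three as the tails become arbitrarily long. Under (C4) it is $p+1$.

### 2.3. Computation

Divide $[0,1]$ into $K$ equal intervals. Let $\boldsymbol B(t)\in\mathbb R^{rK}$ be an orthonormal basis of the piecewise polynomials of degree less than $r$. We identify a vector of such functions with its $(p+1)\times rK$ coefficient matrix. Let $\mathcal B$ consist of those $\beta$ with $K\int_{\mathcal I}|\beta|^2\le4A^2$ on every interval $\mathcal I$. By the Legendre expansion, $\beta\in\mathcal B$ implies $\sup_t|\beta(t)|\le R:=2rA$.

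For a score $S$, define the contribution of subject $i$ as

$$D_i(\beta)=\frac1M\sum_{m=1}^MS_{im}\{\beta(t_{im})\}\boldsymbol B(t_{im})^\top.$$

Let $J$ be the smallest odd integer with $J\ge4+4\log(p+1)$. The constants $\eta,\varepsilon>0$ are specified in Lemma A.2.

**Step 1** Set $\beta^{(0)}=0$ and $\ell=0$.

**Step 2** If fewer than $J\lceil(1+\varepsilon)^\ell\rceil$ unused subjects remain, return $\hat\beta=\beta^{(\ell)}$. Otherwise, form $J$ groups of $\lceil(1+\varepsilon)^\ell\rceil$ unused subjects. Average $D_i(\beta^{(\ell)})$ within each group, and let $\hat D$ be the entrywise median of these averages.

**Step 3** In $\beta^{(\ell)}+\eta\hat D$, keep the $s'=\min(p+1,s+\lceil s/\varepsilon^2\rceil)$ rows of largest norm and set the others to zero. Project onto $\mathcal B$ to obtain $\beta^{(\ell+1)}$. Increase $\ell$ by one and go to Step 2.

The projection is a rescaling within each interval. The algorithm makes one pass over the data in $O(\log N)$ iterations, and its cost is polynomial in $N$ and $p$. The choices of $K$, $U$ and $u$ are given in the proofs.

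## 3. Examples

*Example I: contaminated normal errors.* The mixture $0.7\,\mathcal N(0,1)+0.3\,\text{Cauchy}(0,1)$ used in [2] satisfies (C5) with $a=1$. Theorem 2.3 gives an effective sample size of $N\rho^{5/2}$. For illustration, take $p=37$, as in their stock data, and $\rho=0.9$. Ignoring constants, $\rho^{5/2}\approx0.77$, whereas only $\rho^{38}\approx0.018$ of the visits are complete. The returns in [2] are skewed, however. If the errors are skewed as well, Theorems 2.1 and 2.2 are the relevant ones.

*Example II: pairwise synchronization.* Let $p\ge2$, and suppose that the recording patterns are independent draws from a law that never records more than two variables. The construction for Theorem 2.3(b) shows that the minimax error under (C5) is at least $cN^{-ar/(ar+a+2r)}$. For Cauchy tails this is $N^{-r/(3r+1)}$, which is slower than the usual $N^{-r/(2r+1)}$. For $a=0$, no estimator is uniformly consistent.

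*Example III: network information.* In the lower bounds of Theorem 2.2, the covariate law is known, and so is every coefficient except that of $X_1$. The other relevant coefficients are equal. If those covariates form a positively weighted clique and all remaining nodes are isolated, the Laplacian penalty of [2] is exactly zero at the truth. The logarithmic rate persists, even when $Y$ and $X_1$ are always recorded.

## 4. Conclusion

With independently missing measurements, the cost of robustness depends on the assumption that identifies the regression function. Under (C1)–(C4), complete cases determine the rate in fixed dimension, and logarithmically many relevant covariates make the rate logarithmic. Under the symmetry condition (C5), the product correction (3) gives an exponent of $\rho$ that does not depend on the dimension.

Several questions remain. Our estimators use $\rho$, $s$ and the constants of the model class, and we have not studied support recovery or numerical performance. We do not claim that the factor $\log(2p)$ in Theorem 2.3(a) is optimal. The exact rate under (C4) when $\rho\to0$ and $s\to\infty$ together is open. So is the analogue of our results for the continuous-time asynchronous designs of [17].

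## Appendix. Proofs of Theorems 2.1–2.3

We begin with four lemmas. The first three give the upper bounds, and the fourth reduces the lower bounds to a single visit.

**Lemma A.1:** *Let $\Lambda=(1-\rho)u^2|b|^2/\rho$. Conditionally on $(t,X,Y)$,*

$$EZ_j=X_je^{-\mathrm iub^\top X},\qquad E|Z_j|^2\le\frac{e^\Lambda}\rho,\qquad E|Z_j-\omega_jX_j|^2\le\frac{e^\Lambda-1+u^2(b^\top X)^2}\rho.$$

**Proof:** For $z=e^{-\mathrm iub_kX_k}$, the factor $1+\omega_k(z-1)$ has mean $z$, of modulus one. Its variance is at most $(1-\rho)u^2b_k^2/\rho$. Write $Z_j=\omega_jX_j\Pi$. By independence, $E\Pi=e^{-\mathrm iub^\top X}$ and $E|\Pi|^2\le e^\Lambda$. Moreover, $\Pi$ is independent of $\omega_j$, $E\omega_j^2\le1/\rho$, and $E|\Pi-1|^2=\operatorname{Var}\Pi+|E\Pi-1|^2$. ∎

**Lemma A.2:** *Assume (C1) and (C2). Let $0<\mu\le1$, $\zeta\ge0$ and $V\ge1$. Suppose that at every visit, for all $|b|\le R$ and $\Delta=\beta^*(t)-b$, there is a vector $G=G(t,b)$ such that*

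$$|E\{S(b)\mid t\}-G|\le\zeta,\quad G^\top\Delta\ge\mu|\Delta|^2,\quad |G|\le|\Delta|/\mu,\quad \max_jE\{S_j(b)^2\mid t\}\le V. \tag{A1}$$

*Take $\eta=(\mu/A)^3$, $\varepsilon=(\mu/A)^4/8$ and $K=\lceil\{N/(sV\log(2p))\}^{1/(2r+1)}\rceil$. Then, with $C$ depending only on $A,r,\mu$,*

$$\big(E\|\hat\beta-\beta^*\|^2\big)^{1/2}\le C\min\Big[1,\ \Big\{\frac{sV\log(2p)}N\Big\}^{r/(2r+1)}+\zeta\Big].$$

**Proof:** Since $\hat\beta\in\mathcal B$, the error is at most $3A$. We may therefore assume $N\ge J$ and $N\ge sV\log(2p)$. Let $\bar\beta$ be the piecewise Taylor polynomial of $\beta^*$. It has at most $s$ nonzero rows, satisfies $\sup_t|\bar\beta-\beta^*|\le AK^{-r}$, and lies in $\mathcal B$.

*The mean step.* Let $f_m$ be the density of the $m$th visit time. By (A1),

$$|\Delta-\eta f_m(t)G|^2\le\Big(1-\frac{2\eta\mu}A+\frac{\eta^2A^2}{\mu^2}\Big)|\Delta|^2=(1-8\varepsilon)|\Delta|^2.$$

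The matrix $ED_i(\beta)$ represents the orthogonal projection of $M^{-1}\sum_mf_m(t)E[S_{im}\{\beta(t)\}\mid t]$ onto the piecewise polynomials. Hence, for $\beta\in\mathcal B$,

$$\|\beta+\eta ED_i(\beta)-\bar\beta\|\le(1-4\varepsilon)\|\beta-\bar\beta\|+C(K^{-r}+\zeta). \tag{A2}$$

*The noise.* Condition on the earlier iterations. Each entry of a group average has variance at most $v=AV(1+\varepsilon)^{-\ell}$. Let $e$ be the corresponding entry of $\hat D-ED_i$. If $|e|>x\sqrt v$, then at least $J/2$ groups deviate by that much. Chebyshev's inequality and a union bound give $\Pr(|e|>x\sqrt v)\le(2/x)^J$.

Integrating shows that $e^2$ has $L_{J/4}$ norm at most $8v$. Apply Minkowski's inequality within each row, and use $(p+1)^{4/J}\le3$. This gives

$$E\max_k|(\hat D-ED_i)_{k\cdot}|^2\le24rKv. \tag{A3}$$

*The thresholding.* Put $z=\beta^{(\ell)}+\eta\hat D$, and let $z'$ be its thresholded version. Let $\mathcal T$ be the union of the kept rows and the support of $\bar\beta$. Let $\mathcal D$ be the set of support rows that are dropped. Then $z'-\bar\beta=(z-\bar\beta)_{\mathcal T}-z_{\mathcal D}$.

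If $\mathcal D$ is nonempty, at least $s/\varepsilon^2$ kept rows lie outside the support. Each is at least as large as every row in $\mathcal D$. Since $|\mathcal D|\le s$, we obtain

$$\|z'-\bar\beta\|\le(1+\varepsilon)\|(z-\bar\beta)_{\mathcal T}\|.$$

Projection onto $\mathcal B$ does not increase the distance to $\bar\beta$.

*The recursion.* Let $e_\ell=(E\|\beta^{(\ell)}-\bar\beta\|^2)^{1/2}$. Since $|\mathcal T|\le Cs$, (A2) and (A3) yield

$$e_{\ell+1}\le(1-3\varepsilon)e_\ell+C(K^{-r}+\zeta)+C\sqrt{sKV}\,(1+\varepsilon)^{-\ell/2}.$$

We have $e_0\le2A$ and $(1-3\varepsilon)(1+\varepsilon)^{1/2}\le1-2\varepsilon$. The last executed iteration $L$ satisfies $(1+\varepsilon)^L\ge cN/J$. Summing the recursion gives

$$e_{L+1}\le C\big(\sqrt{sKVJ/N}+K^{-r}+\zeta\big).$$

The choice of $K$ completes the proof. ∎

**Lemma A.3:** *Under (C2) and (C3), the scores satisfy (A1) with $\mu$ depending only on $A$ and $r$, and with the following $\zeta$ and $V$.*

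| Score | Errors | Tuning | $\zeta$ | $V$ |
|---|---|---|---|---|
| (2) | (C4) | none | $0$ | $\rho^{-p-1}$ |
| (4) | (C4) | $U\ge1$ | $CU^{-\nu}$ | $C\rho^{-3}U^2e^{(1-\rho)U^2R^2/\rho}$ |
| (5) | (C5) | $u=\sqrt\rho/(4AR)$ | $0$ | $C\rho^{a/2-3}$ |
| (6) | (C5) | $0<u\le1$ | $Cu^a$ | $C\rho^{-2}u^{a-2}$ |

**Proof:** All expectations are conditional on $t$. Put $\xi=X^\top\Delta$, and note that $|\Delta|\le2R$. By (C3), any random variable $W$ satisfies

$$|E(XW)|\le C\big(E|W|^{4/3}\big)^{3/4}.$$

We use this for all upper bounds on $|G|$ and $\zeta$.

*Score (2).* Let $\psi(x)=E\{\operatorname{sign}(\epsilon+x)\mid t,X\}$ and $G=E\{X\psi(\xi)\}$. By (C4), $|\psi(x)|\le2A|x|$ and $x\psi(x)\ge(2/A)\min(x^2,|x|)$. By (C3),

$$E\big[\xi^2\mathbf 1\{|\xi|\le4AR\}\big]\ge\frac{|\Delta|^2}A-\frac{A|\Delta|^4}{16A^2R^2}\ge\frac{|\Delta|^2}{2A}.$$

Hence $G^\top\Delta\ge c|\Delta|^2$. The second moment bound is immediate.

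*Score (4).* Use the same $G$. By Lemma A.1, the mean of the score given $(t,X)$ is

$$X\int\psi(\xi-v/U)\kappa(v)\,dv.$$

The kernel decays rapidly, integrates to one, and has vanishing moments of all positive orders. Taylor's theorem therefore gives $\zeta\le CU^{-\nu}$. The bound on $V$ follows from the last inequality of Lemma A.1, together with $e^\Lambda-1\le\Lambda e^\Lambda$ and $E\omega_Y^2=1/\rho$.

*Score (5).* Let $\phi=E(\cos u\epsilon\mid t,X)$. Condition (C5) with $y=2/u$ gives, for $u\le1$,

$$1-\phi\le Cu^a,\qquad E|e^{\mathrm iuY}-1|^2\le2u^2E(X^\top\beta^*)^2+4E(1-\phi)\le Cu^a. \tag{A4}$$

By symmetry, the score has mean $G=E\{X\phi\sin(u\xi)/u\}$. For the stated $u$, we have $\phi\ge\frac34\cos(uA)-\frac14\ge\frac14$. Since $\xi\sin(u\xi)/u\ge\xi^2-u^2\xi^4/6$,

$$G^\top\Delta\ge\tfrac14E\xi^2-\tfrac16u^2E\xi^4\ge|\Delta|^2/(8A).$$

Here $\Lambda\le1$. By Lemma A.1 and (A4), the second moment is at most

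$$Cu^{-2}\rho^{-1}(1+Cu^a/\rho)\le C\rho^{a/2-3}.$$

*Score (6).* Take $G=E(X\xi)$, and write $x=X^\top\beta^*$. The mean of the score differs from $G$ by $E[X\{\phi\sin(ux)/u-x\}]$. The term in braces is at most $Cu^a|x|+u^2|x|^3$ in absolute value, so $\zeta\le Cu^a$. By (A4), the second moment is at most

$$C\rho^{-1}\big\{u^{a-2}/\rho+E(b^\top X)^2+|b|^2/\rho\big\}\le C\rho^{-2}u^{a-2}.\qquad∎$$

For the lower bounds, we use the squared Hellinger distance

$$H^2(f,g)=\int(\sqrt f-\sqrt g)^2\le\int\frac{(f-g)^2}{f+g}.$$

Throughout, $X_1,\ldots,X_p$ are independent random signs, so (C3) holds. Let $\mathbf e_k$ be the coordinate vector of $X_k$.

**Lemma A.4:** *Let $P_\theta$, $|\theta|\le\theta_0\le1$, be laws of $(X,Y)$ with coefficient $b^0+\theta\mathbf e_1$. Assume that $|b^0|\le1$, that these coefficients are supported on a common set of size at most $s$, and that the errors satisfy the error condition of $\mathcal E\in\{\mathcal M_\nu,\mathcal S_a\}$. Let $Q_\theta$ be the law of the recorded part of $(X,Y)$. If $H^2(Q_\theta,Q_{-\theta})\le I\theta^2$ for all $|\theta|\le\theta_0$, then*

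$$\mathcal R(\mathcal E)\ge c\min\{\theta_0,(NI)^{-r/(2r+1)}\}.$$

**Proof:** Fix a nonzero smooth function $\vartheta$ supported in $(0,1)$, with derivatives of orders $0,\ldots,r$ bounded by one. Put

$$K=\lceil(NI)^{1/(2r+1)}\rceil,\qquad\delta=M^{-1/2}\min(\theta_0,K^{-r}).$$

For $\sigma\in\{-1,1\}^K$, let $\theta_\sigma(t)=\delta\sum_l\sigma_l\vartheta(Kt-l+1)$. Generate all visits independently, with $t$ uniform and $(X,Y)\sim P_{\theta_\sigma(t)}$. These models belong to $\mathcal E$.

If two sign vectors differ in one place, the corresponding data laws satisfy $H^2\le NMI\delta^2/K\le1$. Under this condition, Assouad's lemma [18, Theorem 2.12] states that every estimator of $\sigma$ has maximal expected Hamming error at least $K/16$. Apply it to the sign vector whose coefficient function is nearest to $\hat\beta$. Each wrong sign contributes at least $\delta^2\|\vartheta\|^2/K$ to the squared error, so the squared risk is at least $c\delta^2$. ∎

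**Proof of Theorem 2.1:** The upper bound follows from Lemmas A.2 and A.3.

For the lower bound, take $b^0=\sum_{k=1}^p2^{-k}\mathbf e_k$. Write $z(x)=x^\top b^0$ and $\chi(x)=\prod_{k=1}^px_k$. The $2^p$ values of $z(x)$ are separated by at least $2^{1-p}$. Choose a smooth, compactly supported function $h$ that equals $x_1\chi(x)$ within distance $2^{-p-1}$ of each $z(x)$.

Let $\Phi$ be the standard normal distribution function, and define

$$P_\theta(Y\le y\mid X=x)=\Phi\{y-z(x)\}-\{\Phi(\theta)-\tfrac12\}\chi(x)h(y).$$

For $|\theta|\le\theta_0(p,\nu)$, this is a distribution function whose density is at least half of the unperturbed density. At $y=z(x)+\theta x_1$ it equals

$$\Phi(\theta x_1)-x_1\{\Phi(\theta)-\tfrac12\}=\tfrac12.$$

Thus, for small enough $\theta_0$, (C4) holds with coefficient $b^0+\theta\mathbf e_1$.

If $Y$ is missing, the recorded law does not depend on $\theta$. The same is true if any covariate is missing, since $\chi$ averages to zero over that covariate. A complete visit has probability $\rho^{p+1}$ and squared Hellinger distance at most $C\theta^2$. Lemma A.4 applies with $I=C\rho^{p+1}$. ∎

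**Proof of Theorem 2.2:** *Upper bound in (a).* Choose

$$U^2=\frac{\gamma\rho\log N}{2R^2(1-\rho)}.$$

For large $N$, we have $1\le U^2\le C\log^2N$, and Lemma A.3 gives $V\le CN^{\gamma/2}\log^2N$. By Lemma A.2, the error is at most

$$C(N^{-\gamma/2}\log^2N)^{r/(2r+1)}+CU^{-\nu}\le CU^{-\nu}.$$

*A family of alternatives.* For an integer $1\le d\le s-2$, put $b^0=d^{-1/2}\sum_{k=2}^{d+1}\mathbf e_k$, and now let $U=\pi\sqrt d/2$. Define

$$\kappa_0(w)=\Big\{\frac{\sin(w/2)}{w/2}\Big\}^2,\qquad h(w)=\{\kappa_0(w)\cos Uw\}'.$$

The Fourier transform of $\kappa_0$ is $2\pi(1-|u|)_+$. Let $f$ be the convolution of $\kappa_0/(2\pi)$ with the standard Cauchy density, and let $F$ be its distribution function. Then $f$ is even, $f(w)\asymp(1+w^2)^{-1}$, and $\hat f$ is supported in $[-1,1]$. Also $|h|\le CUf$, and $|h^{(j)}|\le CU^{j+1}$ for $j<\nu$.

Under $P_\theta$, let $W=Y-X^\top b^0$ have conditional density $f+x_1\lambda h$, where

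$$\lambda=\lambda(\theta)=-\frac{F(\theta)-1/2}{\kappa_0(\theta)\cos U\theta},\qquad|\theta|\le\theta_0=cU^{-\nu}.$$

For small $c$, the function $\lambda$ is odd, $|\lambda|\le|\theta|$, and $|\lambda h|\le f/2$. The conditional distribution function of $W$ is $F(w)+x_1\lambda\kappa_0(w)\cos Uw$. It equals $1/2$ at $w=\theta x_1$, and its first $\nu$ derivatives are bounded uniformly in $d$. Hence (C4) holds with coefficient $b^0+\theta\mathbf e_1$.

*Lower bound in (a).* Reveal $Y$ and $X_1$, which can only increase the Hellinger distance. Suppose that exactly $l$ of $X_2,\ldots,X_{d+1}$ are missing. After subtracting the recorded terms from $Y$, we observe $W+\Xi_l$. Here $\Xi_l$ is independent of $W$, has variance at most one, and has characteristic function $\phi_l(u)=\cos^l(u/\sqrt d)$.

By Chebyshev's inequality, the density of $W+\Xi_l$ is at least $c(1+w^2)^{-1}$. Plancherel's identity therefore bounds the conditional squared Hellinger distance by

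$$C\theta^2\int(1+w^2)\{Eh(w-\Xi_l)\}^2dw\le C\theta^2\int\big\{|\hat h\phi_l|^2+|(\hat h\phi_l)'|^2\big\}du.$$

The function $\hat h$ is Lipschitz and supported where $\big||u|-U\big|\le1$. It satisfies $|\hat h|+|\hat h'|\le CU$ almost everywhere. On its support, $|\cos(u/\sqrt d)|\le d^{-1/2}$, so $|\phi_l|\le d^{-l/2}$ and $|\phi_l'|\le ld^{-l/2}$. Since $1+l^2\le3^l$, the last display is at most $C\theta^2d(3/d)^l$.

Averaging over $l\sim\text{Binomial}(d,1-\rho)$ gives

$$H^2(Q_\theta,Q_{-\theta})\le C\theta^2d(\rho+3/d)^d\le Ce^{3/\rho_0}\theta^2d\rho^d.$$

By Lemma A.4,

$$\mathcal R(\mathcal M_\nu)\ge c\min\big\{d^{-\nu/2},(Nd\rho^d)^{-r/(2r+1)}\big\}.$$

Take $d=\lceil\log N/\log(1/\rho)\rceil$, which is at most $s-2$. Then $N\rho^d\le1$. Since $r/(2r+1)<\nu/2$, the bound is at least $cd^{-\nu/2}$. Finally, $d\asymp\log N/(1-\rho)$ for $\rho\ge\rho_0$.

*Part (b).* Take $d=\lceil8(1-\rho)^{-M}\log N\rceil$, which exceeds $4M^2$ for large $N$. Compare the constant coefficients $b^0\pm\theta_0\mathbf e_1$. Draw $X$ once per subject, and draw $W_1,\ldots,W_M$ independently given $X$. The visit times are uniform and independent of these variables. Reveal $X_1$ and all responses.

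The number $l$ of covariates among $X_2,\ldots,X_{d+1}$ that are never recorded is $\text{Binomial}\{d,(1-\rho)^M\}$. After subtracting the known terms, we observe $(W_m+\Xi_l)_{m\le M}$. The two densities of this vector differ at $w$ by $2\sum_{\mathcal O}E\Gamma_{\mathcal O,w}(\Xi_l)$. The sum is over subsets $\mathcal O\subseteq\{1,\ldots,M\}$ of odd size, and

$$\Gamma_{\mathcal O,w}(z)=\prod_{m\in\mathcal O}x_1\lambda(\theta_0)h(w_m-z)\prod_{m\notin\mathcal O}f(w_m-z).$$

The Fourier transform of $\Gamma_{\mathcal O,w}$ is supported within distance $M$ of the points $jU$ with $j$ odd and $|j|\le M$. On that set, $|\phi_l|\le(M/\sqrt d)^l\le2^{-l}$. Fourier inversion and $|\lambda h|\le f$ give

$$|E\Gamma_{\mathcal O,w}(\Xi_l)|\le C2^{-l}\int\prod_mf(w_m-z)\,dz.$$

The integral of this bound over $\{w:|w_1|\le N^2\}$ is at most $CN^22^{-l}$. The complementary set has probability at most $CN^{-2}$ under either law.

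Since $E2^{-l}\le\exp\{-d(1-\rho)^M/2\}\le N^{-4}$, the total variation distance is at most $CN^{-2}$ for one subject. It is therefore at most $C/N$ for the whole sample. For large $N$, every test between the two models has an error probability of at least $1/4$ under one of them. The risk is thus at least $c\theta_0$, which proves the claim. ∎

**Proof of Theorem 2.3:** *Upper bounds.* Lemmas A.2 and A.3 give part (a), as well as the first and third terms of (7). The second term matters only if $a>0$ and $N\rho^2\ge1$. In that case, use (6) with

$$u^a=(N\rho^2)^{-ar/(ar+a+2r)}.$$

Then $\zeta\le Cu^a$ and $(V/N)^{r/(2r+1)}\le Cu^a$.

*A family of alternatives.* Take $b^0=\mathbf e_2$, so that $Y=X_2+\theta X_1+\epsilon$. Let $g(y)=e^{-|y|}/2$. For real $v$ and $w$, let $g_{v,w}$ be the density obtained by convolving $g$ with the uniform law on $[-|v|,|v|]$ and the uniform law on $\{-w,w\}$. Its characteristic function is

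$$\hat g(u)\,\frac{\sin uv}{uv}\,\cos uw.$$

For $T\ge1$, put $\tilde g(y)=g(y/T)/T$ and $\tau=T^{-a}/10$. Give $\epsilon$ the conditional density

$$(1-\tau)\big(g_{1,\theta}-\theta x_1x_2\,g_{\theta,1}\big)+\big\{\tau+(1-\tau)\theta x_1x_2\big\}\tilde g,\qquad|\theta|\le\theta_0=e^{-4}\tau. \tag{A5}$$

This function is even and integrates to one. Both $g_{1,\theta}$ and $g_{\theta,1}$ lie between $e^{-2}g$ and $e^2g$, so the first summand lies between $cg$ and $Cg$. The coefficient of $\tilde g$ lies between $\tau/2$ and $2\tau$.

It follows that $\Pr(|\epsilon|>A\mid X)\le1/5+Ce^{-A}\le1/4$. For $y\ge1$,

$$E\{\min(\epsilon^2,y^2)\mid X\}\le C+CT^{-a}\min(T^2,y^2)\le Cy^{2-a}.$$

The constants here are absolute, so (C5) holds.

*The difference of the two laws.* Let $p_\theta(y\mid x)$ be the conditional density of $Y$. It is at least $c\{g(y)+\tau\tilde g(y)\}$. Apart from the factor $1-\tau$, the first summand of (A5) contributes the following to the characteristic function of $Y$:

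$$\frac{\hat g(u)}u\,e^{\mathrm iux_2}\,(\cos u\theta+\mathrm ix_1\sin u\theta)\,(\sin u\cos u\theta-x_1x_2\sin u\theta\cos u).$$

We have $\mathrm i\sin u-x_2\cos u=-x_2e^{-\mathrm iux_2}$. Hence the part of this expression that is odd in $\theta$ equals

$$-x_1x_2\,\hat g(u)\,\frac{\sin2u\theta}{2u}.$$

The shift by $x_2$ has cancelled. For the second summand of (A5), use $|\tilde g(y+v)-\tilde g(y)|\le C|v|\tilde g(y)/T$ for $|v|\le4$. Together these give

$$p_\theta(y\mid x)-p_{-\theta}(y\mid x)=2(1-\tau)\theta x_1x_2\{\tilde g(y)-g_{2\theta,0}(y)\}+O\{|\theta|\tilde g(y)/T\}. \tag{A6}$$

There are three cases.

1. If $Y$ or $X_1$ is missing, the recorded laws coincide, because $p_{-\theta}(y\mid x_1,x_2)=p_\theta(y\mid-x_1,x_2)$.
2. If $Y$ and $X_1$ are recorded and $X_2$ is missing, the main term of (A6) averages to zero. The squared Hellinger distance is at most $C\theta^2/(\tau T^2)$.
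3. If all three are recorded, it is at most $C\theta^2/\tau$.

The other covariates are independent of these three variables. Consequently,

$$H^2(Q_\theta,Q_{-\theta})\le C\theta^2\big(\rho^2T^{a-2}+\rho^3T^a\big).$$

*Choice of $T$.* Let $\delta$ be the right side of (7). Take $T=\min(\rho^{-1/2},\delta^{-1/a})$, with $T=\rho^{-1/2}$ if $a=0$. Then $\theta_0\ge c\delta$, and Lemma A.4 applies with $I=C\rho^2T^{a-2}$.

If $T=\rho^{-1/2}$, the third term of (7) gives

$$NI=CN\rho^{3-a/2}\le C\delta^{-2-1/r}.$$

Otherwise, the second term gives $N\rho^2\le\delta^{-1-1/r-2/a}$, and again

$$NI=CN\rho^2\delta^{2/a-1}\le C\delta^{-2-1/r}.$$

In both cases $\mathcal R(\mathcal S_a)\ge c\delta$. ∎

Finally, we justify Example II. The proof of Lemma A.4 applies unchanged to that recording scheme. Case 3 above never occurs, so we may take $I=CT^{a-2}$ for any $T\ge1$. The stated bound follows by choosing $T^{-a}=N^{-ar/(ar+a+2r)}$ when $a>0$, and $T=\sqrt N$ when $a=0$.
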